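\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\matr}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\transp}{^{\rm T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{On the Zig-Zagging Constant of the von Neumann and Frank-Wolfe Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The von Neumann algorithm approximates the origin by convex combinations $y_k$ of given unit vectors. If the origin lies on the boundary of their convex hull, the algorithm zig-zags, and the classical guarantee is $\|y_k\|^2\le 1/k$. We ask how the actual speed of the zig-zag depends on the vectors.

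It hardly depends on them at all. Unless the iterates stay in the smallest face containing the origin, every limit point of $k\|y_k\|^2$ lies in $[1/4,1/3)$, whatever the dimension and the conditioning. Conversely, every number in $[1/4,1/3)$ occurs as the limit. We obtain the corresponding sharp constants for the Frank-Wolfe algorithm with exact line search over a polytope, without assuming strict complementarity.
\end{abstract}

\section{Introduction}

Let $a_1,\dots,a_n\in\R^m$ be unit vectors, let $A$ be the matrix with these columns, and let $\Delta_{n-1}\subseteq\R^n$ be the standard simplex. The von Neumann algorithm~\cite{Dant92} searches for a solution of
\[
Ax=0,\qquad x\in\Delta_{n-1},
\]
by repeatedly moving the residual $y=Ax$ towards the column most opposed to it. Norms are Euclidean, and ties may be broken arbitrarily.

\medskip
\noindent{\bf Von Neumann Algorithm}
\begin{enumerate}
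\item Choose $x_0\in\Delta_{n-1}$ and set $y_0:=Ax_0$.
\item For $k=0,1,\dots$: choose $j$ minimizing $\ip{a_j}{y_k}$, and stop if the minimum is positive. Otherwise choose $\theta_k\in[0,1]$ minimizing $\|y_k+\theta(a_j-y_k)\|$, and set
\[
x_{k+1}:=x_k+\theta_k(e_j-x_k),\qquad y_{k+1}:=Ax_{k+1}.
\]
\end{enumerate}

If $0\in\conv(A)$, the algorithm never stops and $\|y_k\|^2\le1/k$~\cite{Dant92}. If the origin is an interior point, the convergence is linear, at a rate given by its distance to the boundary~\cite{EpelF00}. On the boundary the iterates zig-zag. Pe\~na, Rodr\'iguez and Soheili~\cite{PenaRS16} showed that away steps restore linear convergence there. Their rate is governed by a relative width $w(A)$, which they bound from below in terms of two radii $|\rho_B(A)|$ and $\rho_N(A)$. They illustrate the zig-zag of the original algorithm with
\begin{equation}\label{fig.matrix}
A=\matr{1&0&0\\0&-1&1}.
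\end{equation}

All of these linear rates are sensitive to the conditioning of $A$. What plays the same role for the zig-zag? In other words, which values can $k\|y_k\|^2$ approach, and how do they depend on $A$?

Let $F$ be the smallest face of $\conv(A)$ containing the origin. We show that as soon as one iterate lies outside $F$,
\begin{equation}\label{main}
\frac14\;\le\;\liminf_{k\to\infty}k\|y_k\|^2\;\le\;\limsup_{k\to\infty}k\|y_k\|^2\;<\;\frac13 .
\end{equation}
We also show that every number in $[1/4,1/3)$ is the limit for some $A$ and $x_0$. Thus dimension, conditioning and starting point together can change the asymptotic iteration count by less than a factor $4/3$, and this factor is best possible.

The statement is necessarily asymptotic. For the columns $e_1,\dots,e_{m-1},\pm e_m$, suitable tie-breaking gives $\|y_k\|^2=1/(k+1)$ for $k\le m-2$. So the classical constant $1$ is optimal uniformly in $A$, although on every fixed matrix it is eventually too large by a factor of more than three.

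The von Neumann algorithm is an instance of the algorithms of Frank and Wolfe~\cite{FranW56} and of Gilbert~\cite{Gilb66}, and \eqref{main} extends to the minimization of a smooth convex function $f$ over a polytope. Measure distances in the norm of the Hessian at the minimizer $y^*$, and suppose the vertices of the smallest face containing $y^*$ are at distances between $R_{\min}$ and $R_{\max}$ from it. Under strict complementarity, the limit points of $k(f(y_k)-f(y^*))$ along a zig-zagging run lie in
\[
\left[\tfrac12R_{\min}^2,\;\tfrac23R_{\max}^2\right).
\]
Without it, the only other possibility is the same interval divided by four. All of these constants are sharp.

The closest earlier results are the lower bounds of Canon and Cullum~\cite{CanoC68} and Wolfe~\cite{Wolf70}. In the form given in~\cite[Theorem 2.8]{Brau25}, and listed in the recent overview in~\cite{Poku26}, they state that for each $\delta>0$ the error of a zig-zagging run is $\Omega(1/(k\log^{2+\delta}k))$ for infinitely many $k$. The $\Omega(1/k)$ bound of Jaggi~\cite{Jagg13} applies only while $k$ is below the dimension. Neither identifies an asymptotic constant. Our results concern exact line search; predetermined step sizes can converge faster~\cite{Bach21,WirtKP23}.

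Our proofs rescale the zig-zag into the relaxation method of Agmon~\cite{Agmo54} and Motzkin and Schoenberg~\cite{MotzS54}, applied to an \emph{infeasible} system. This is in the spirit of the known duality between the von Neumann and perceptron algorithms~\cite{LiT13}. Relaxation sequences for infeasible systems are known to be bounded~\cite{AmalH05,BlocL70}, and boundedness alone leads to the constant $1/4$. The main work concerns the constant $1/3$. It comes from an inequality that limits how uneven the step lengths of the relaxation method can be, and from a recursive construction showing that this inequality is sharp.

Section~\ref{sec.vn} proves \eqref{main}, Section~\ref{sec.fw} treats the Frank-Wolfe algorithm, and Section~\ref{sec.sharp} shows that all the constants occur. An appendix, independent of the rest, proves the conjecture of~\cite{PenaRS16} that the relative and restricted widths coincide.

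\section{Von Neumann Algorithm on the Boundary}\label{sec.vn}

Assume that $0\in\conv(A)$ and that no column of $A$ is zero. Let $F$ be the smallest face of $\conv(A)$ containing $0$, and put
\[
B:=\{i:a_i\in F\},\qquad N:=\{i:a_i\notin F\},\qquad L:=\operatorname{span}(A_B),\qquad \K:=\{u:A\transp u\ge0\}.
\]
Let $P$ be the orthogonal projection onto $L$. Since $0$ is a positive combination of all the columns of $A_B$, we have $\K\subseteq L^\perp$, and hence
\begin{equation}\label{proj}
\|Pg\|\le\dist(g,\K)\qquad\text{for all }g\in\R^m.
\end{equation}
Since $F$ is a face, there is $q\in\R^m$ with $\ip{q}{a_i}=0$ for $i\in B$ and $\ip{q}{a_i}\ge1$ for $i\in N$. The weight $\mu_k:=\sum_{i\in N}(x_k)_i$ is positive exactly when $y_k\notin F$, and
\begin{equation}\label{mu}
\mu_k\le\|q\|\,\|y_k\|,\qquad \|y_k-Py_k\|\le\mu_k\max_i\|a_i\|.
\end{equation}
An iteration is a \emph{$B$-step} or an \emph{$N$-step} according to the index $j$ it selects. The letter $C$ and the constants in $O(\cdot)$ may depend on the data and on the run, but not on the iteration counter.

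\begin{theorem}\label{thm.vn}
Assume $A$ has unit columns, $0\in\conv(A)$, and some iterate of the von Neumann Algorithm lies outside $F$. Then there is $\delta>0$ such that
\[
(3+\delta)k-O(\sqrt k)\;\le\;\frac1{\|y_k\|^2}\;\le\;4k+O(\sqrt k).
\]
In particular, \eqref{main} holds.
\end{theorem}

If instead all iterates lie in $F$, they converge linearly by~\cite{EpelF00}, because $0$ is in the relative interior of $F$.

The proof uses two lemmas. The first is the source of both constants. It concerns the relaxation method for the infeasible system $\ip{a_i}{z}\ge1$, $i\in B$, which projects the current point onto the half-space of a most violated inequality. The largest violation at $z$ is
\[
V(z):=\max_{i\in B}\,(1-\ip{a_i}{z}).
\]
Note that $V(z)\ge V(0)=1$. Let $R_{\min}$ and $R_{\max}$ be the smallest and largest norms of the columns of $A_B$.

\begin{lemma}\label{key}
Assume $z_0,z_1,\ldots\in L$ is a bounded sequence. Let $b_k$ be a column of $A_B$ attaining $V(z_k)$, and put
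\[
r_k:=V(z_k),\qquad \eta_k:=\frac{r_k}{\|b_k\|^2},\qquad \epsilon_k:=\|z_{k+1}-z_k-\eta_kb_k\|,\qquad E_T:=1+\sum_{k<T}\epsilon_k .
\]
Let $\bar r>1$ be an upper bound on all the $r_k$. Then
\begin{equation}\label{energy}
\sum_{k<T}\eta_kr_k=2\sum_{k<T}\eta_k+O(E_T)
\end{equation}
and
\begin{equation}\label{two.sided}
\frac{3T}{2(1-\bar r^{-3})R_{\max}^2}-O(E_T)\;\le\;\sum_{k<T}\eta_k\;\le\;\frac{2T}{R_{\min}^2}+O(E_T).
\end{equation}
\end{lemma}

\begin{proof}
For $u$ in a bounded set, expanding the square gives
\begin{equation}\label{fejer}
\|z_{k+1}-u\|^2-\|z_k-u\|^2=\eta_k\bigl(2(1-\ip{b_k}{u})-r_k\bigr)+O(\epsilon_k).
\end{equation}
Summing with $u=0$ proves \eqref{energy}. Since
$\eta_kr_k\ge R_{\min}^2\eta_k^2\ge4\eta_k-4/R_{\min}^2$,
the upper bound in \eqref{two.sided} follows.

For the lower bound, divide the columns by $R_{\max}$ and multiply the $z_k$ by $R_{\max}$. We may thus assume $R_{\max}=1$, so that $\eta_k\ge r_k$. Fix a level $s\in[1,\bar r]$. By \eqref{fejer},
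\begin{equation}\label{level}
V(u)\le s\quad\Longrightarrow\quad\|z_{k+1}-u\|^2-\|z_k-u\|^2\le\eta_k(2s-r_k)+C\epsilon_k .
\end{equation}
Split $\{k<T:r_k>s\}$ into maximal intervals. For one such interval $\{i+1,\dots,l\}$ put
\[
S:=\sum_{k=i+1}^{l}\eta_k(2s-r_k).
\]
Suppose first that the interval contains neither $0$ nor $T-1$. Then $V(z_i)\le s$ and $V(z_{l+1})\le s$, so both points can serve as $u$. Put $D:=\|z_{l+1}-z_i\|^2$ and $\epsilon:=\epsilon_i+\dots+\epsilon_l$, and note that $\|z_{k+1}-z_k\|^2=\eta_kr_k+O(\epsilon_k)$. Summing \eqref{level} with $u=z_i$ over $i+1\le k\le l$ gives
\[
D-\eta_ir_i\le S+C\epsilon .
\]
Summing it with $u=z_{l+1}$ over $i\le k\le l-1$ gives
\[
\eta_lr_l-D\le S+\eta_i(2s-r_i)-\eta_l(2s-r_l)+C\epsilon .
\]
When we add the two inequalities, $D$ cancels. Since $\eta_l\ge r_l>s$, we obtain
\[
S\ge s(\eta_l-\eta_i)-C\epsilon\ge-s(\eta_i-s)_+-C\epsilon .
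\]
For the at most two remaining intervals, \eqref{level} with $u=0$ gives $S\ge-CE_T$. The index sets $\{i,\dots,l\}$ of different intervals are disjoint. Therefore, uniformly in $s\in[1,\bar r]$,
\begin{equation}\label{psi}
\sum_{k<T}\psi_k(s)\ge-CE_T,\qquad\text{where }\;
\psi_k(s):=\begin{cases}\eta_k(2s-r_k)&\text{if }s<r_k,\\ s(\eta_k-s)_+&\text{if }s\ge r_k.\end{cases}
\end{equation}

We now integrate over the levels, as in the usual proofs of maximal inequalities. Since $\psi_k\ge0$ on $[r_k,\infty)$ and $\eta_k\ge r_k$,
\begin{align*}
\int_1^{\bar r}\frac{\psi_k(s)}{s^3}\,ds\le\int_1^\infty\frac{\psi_k(s)}{s^3}\,ds
&=\eta_k\Bigl(2-\frac{r_k}2\Bigr)-1-\frac{\eta_k}{2r_k}-\log\frac{\eta_k}{r_k}
\le\eta_k\Bigl(2-\frac{r_k}2\Bigr)-\frac32,\\
\int_1^{\bar r}\psi_k(s)\,ds\ge\int_1^{r_k}\psi_k(s)\,ds&=\eta_k(r_k-1).
\end{align*}
Integrating \eqref{psi} over $[1,\bar r]$ against the nonnegative weight $s^{-3}-\bar r^{-3}$ thus yields
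\[
\sum_{k<T}\eta_k\Bigl(2-\frac{r_k}2\Bigr)-\bar r^{-3}\sum_{k<T}\eta_k(r_k-1)\ge\frac{3T}2-CE_T .
\]
By \eqref{energy}, each of the two sums equals $\sum_{k<T}\eta_k+O(E_T)$. This proves the lower bound.
\end{proof}

The second lemma is the classical contraction property of the relaxation method for a feasible system~\cite{Agmo54}.

\begin{lemma}\label{agmon}
There is $\kappa<1$ with the following property. If $g\in\R^m$, the column $a$ of $A$ minimizes $\ip{a}{g}$, and $\tau:=-\ip{a}{g}$, then
\[
0\le\tau\le\|a\|\dist(g,\K)\qquad\text{and}\qquad\dist\bigl(g+\tau a/\|a\|^2,\K\bigr)\le\kappa\dist(g,\K).
\]
\end{lemma}

\begin{proof}
We have $\tau\ge0$ because $0\in\conv(A)$. Let $u$ be the point of $\K$ nearest to $g$. Then $\ip{a}{g-u}\le-\tau$. This gives the first claim, and also
\[
\bigl\|g+\tau a/\|a\|^2-u\bigr\|^2\le\|g-u\|^2-\tau^2/\|a\|^2.
\]
By Hoffman's error bound~\cite{Hoff52}, $\dist(g,\K)\le H\tau$ with $H$ depending only on $A$. The second claim follows.
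\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.vn}]
After shifting the index we may assume $y_0\notin F$. Let $a$ denote the column selected at iteration $k$, and put
\[
c_k:=\|y_k\|^2,\qquad \tau_k:=-\ip{a}{y_k},\qquad d_k:=\dist(y_k,\K).
\]
The line search gives $\theta_k=(\tau_k+c_k)/(1+2\tau_k+c_k)<1$. Hence $\mu_{k+1}\ge(1-\theta_k)\mu_k>0$, and no $y_k$ is zero. In terms of $v_k:=y_k/c_k$ and $t_k:=\tau_k/c_k\ge0$, a direct computation gives
\begin{equation}\label{exact}
\frac1{c_{k+1}}-\frac1{c_k}=\frac{(1+t_k)^2}{1-t_k^2c_k},\qquad
v_{k+1}=\frac{(1+t_kc_k)v_k+(1+t_k)a}{1-t_k^2c_k},
\end{equation}
with positive denominators. In particular $c_k\le1/(k+1)$, so $\theta_k\to0$ and $d_k\to0$.

We claim that $d_k=O(c_k)$. We have $y_{k+1}=(1-\theta_k)(y_k+\lambda_ka)$, where
\[
\lambda_k=\frac{\tau_k+c_k}{1+\tau_k}\in[\tau_k,\tau_k+c_k].
\]
Lemma~\ref{agmon} therefore gives $d_{k+1}\le\kappa d_k+c_k$. By \eqref{proj} and \eqref{mu}, $c_k\le d_k^2+\mu_k^2$. Consequently
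\[
\frac{d_{k+1}}{\mu_{k+1}^2}\le\frac1{(1-\theta_k)^2}\Bigl((\kappa+d_k)\frac{d_k}{\mu_k^2}+1\Bigr).
\]
The coefficient of $d_k/\mu_k^2$ tends to $\kappa<1$, so this ratio is bounded. The claim follows from \eqref{mu}.

Thus $t_k$ and $z_k:=Pv_k$ are bounded, and \eqref{exact} gives $\|v_k\|^2=1/c_k=O(k)$. Also by \eqref{exact}, the nonnegative quantity $\ip{q}{v_k}$ never decreases, and it increases by at least $1$ at each $N$-step. Hence only $O(\sqrt T)$ of the first $T$ iterations are $N$-steps.

Apply Lemma~\ref{key} to $(z_k)$, with $b_k=a$ at every $B$-step. Here $\eta_k=r_k$. At a $B$-step, $r_k=1+t_k$ and $\epsilon_k=O(c_k)$ by \eqref{exact}. At an $N$-step, $\epsilon_k=O(1)$. So $E_T=O(\sqrt T)$, and \eqref{exact} and \eqref{energy} give
\[
\frac1{c_T}=\sum_{k<T}r_k^2+O(\sqrt T)=2\sum_{k<T}\eta_k+O(\sqrt T).
\]
The theorem now follows from \eqref{two.sided}, with $3+\delta=3/(1-\bar r^{-3})$.
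\end{proof}

\begin{remark}
Values near $1/3$ require an ill-conditioned face. Let $\rho=|\rho_B(A)|$ be the radius of the largest ball of $L$ about $0$ contained in $F$. Then $r_k-1\ge\rho\|z_k\|$, so \eqref{fejer} with $u=0$ gives
\[
\|z_{k+1}\|^2\le(1-\rho^2)\|z_k\|^2+1+C\epsilon_k.
\]
Hence $\sum_{k\le T}(\|z_k\|^2-\rho^{-2})_+=O(\sqrt T)$, and only $O(\sqrt T)$ of these $z_k$ have norm above $2/\rho$. Replacing them by $0$ keeps $E_T=O(\sqrt T)$ and allows $\bar r=3/\rho$. Therefore
\[
\limsup_{k\to\infty}k\|y_k\|^2\le\frac13-\frac{|\rho_B(A)|^3}{81}.
\]
\end{remark}

\section{Frank-Wolfe Algorithm on the Boundary}\label{sec.fw}

In this section the columns of $A$ are arbitrary, and $f:\R^m\to\R$ is convex and twice continuously differentiable. Let $y^*$ minimize $f$ over $\conv(A)$. We assume that $Q:=\nabla^2f(y^*)$ is positive definite and that $y^*$ is not a column of $A$.

\medskip
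\noindent{\bf Frank-Wolfe Algorithm}
\begin{enumerate}
\item Choose $x_0\in\Delta_{n-1}$ and set $y_0:=Ax_0$.
\item For $k=0,1,\dots$: choose $j$ minimizing $\ip{a_j}{\nabla f(y_k)}$ and $\theta_k\in[0,1]$ minimizing $f(y_k+\theta(a_j-y_k))$, and set
\[
x_{k+1}:=x_k+\theta_k(e_j-x_k),\qquad y_{k+1}:=Ax_{k+1}.
\]
\end{enumerate}

We use the classical bound $h_k:=f(y_k)-f(y^*)=O(1/k)$, which holds for every convex $f$ whose gradient is Lipschitz on $\conv(A)$~\cite{FranW56,Jagg13}.

Let $F$ be the smallest face containing $y^*$. It is contained in the face
\[
G:=\{y\in\conv(A):\ip{\nabla f(y^*)}{y-y^*}=0\},
\]
and strict complementarity is the condition $F=G$. Let $R_{\min}$ and $R_{\max}$ be the smallest and largest values of $\|Q^{1/2}(a_i-y^*)\|$ over $a_i\in F$.

\begin{theorem}\label{thm.fw}
Assume infinitely many iterates of the Frank-Wolfe Algorithm lie outside $F$. Then one of the following holds.
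\begin{description}
\item[(a)] $y_k\notin G$ for all large $k$, and
\[
\tfrac12R_{\min}^2\le\liminf_{k\to\infty}kh_k\le\limsup_{k\to\infty}kh_k<\tfrac23R_{\max}^2 .
\]
\item[(b)] $y_k\in G\setminus F$ for all large $k$, and
\[
\tfrac18R_{\min}^2\le\liminf_{k\to\infty}kh_k\le\limsup_{k\to\infty}kh_k<\tfrac16R_{\max}^2 .
\]
\end{description}
\end{theorem}

The hypothesis holds in the setting of the classical lower bounds, where some $y_k\notin F$ has a smaller objective value than every column in $F$. Indeed, the iterates can enter $F$ only by a full step to one of those columns.

The algorithm is affine invariant. For the rest of this section we therefore assume $y^*=0$, $f(0)=0$ and $Q=I$, together with the hypothesis of Theorem~\ref{thm.fw}. The notation and both lemmas of Section~\ref{sec.vn} then apply, and $g^*:=\nabla f(0)\in\K$. With $a$ the column selected at iteration $k$, we now put
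\[
g_k:=\nabla f(y_k),\quad c_k:=\ip{g_k}{y_k},\quad \ell_k:=\ip{g^*}{y_k},\quad \tau_k:=-\ip{a}{g_k},\quad d_k:=\dist(g_k,\K).
\]
The minimizer is unique, so $y_k\to0$ and $d_k\to0$. No $y_k$ is zero, since the algorithm would otherwise remain at $0\in F$. We have $\ell_k\ge0$, and by Taylor's theorem
\begin{equation}\label{taylor}
h_k=\ell_k+\bigl(\tfrac12+o(1)\bigr)\|y_k\|^2,\qquad c_k=\ell_k+(1+o(1))\|y_k\|^2 .
\end{equation}
As no column is zero, $\theta_k\to0$. So for large $k$ we have $\theta_k\in(0,1)$ and $\ip{g_{k+1}}{a-y_k}=0$. Since $\nabla^2f(y)\to I$ as $y\to0$, it follows that
\begin{equation}\label{step}
\begin{gathered}
\theta_k=(1+o(1))\frac{\tau_k+c_k}{\|a\|^2},\qquad
h_k-h_{k+1}=(1+o(1))\frac{(\tau_k+c_k)^2}{2\|a\|^2},\\
g_{k+1}=g_k+(\tau_k+c_k)\Bigl(\frac{a}{\|a\|^2}+o(1)\Bigr).
\end{gathered}
\end{equation}
Moreover $\mu_{k+1}\ge(1-\theta_k)\mu_k$ and $\ell_{k+1}\ge(1-\theta_k)\ell_k$. Hence $\mu_k>0$ for all large $k$, and $\ell_k$ is either eventually positive or eventually zero. These are the cases (a) and (b).

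Two further lemmas prepare the use of Lemma~\ref{key}. We write $\alpha_k\asymp\beta_k$ if $\alpha_k=O(\beta_k)$ and $\beta_k=O(\alpha_k)$.

\begin{lemma}\label{scales}
We have $d_k=O(c_k)$ and $h_k\asymp c_k\asymp\theta_k\asymp1/k$. Only $O(\sqrt T)$ of the first $T$ iterations are $N$-steps, and the sum of $\theta_k$ over all $N$-steps is finite.
\end{lemma}

\begin{proof}
Since $Pg^*=0$, we have $Pg_k=Py_k+o(\|y_k\|)$. By \eqref{proj}, for large $k$,
\begin{equation}\label{y.bound}
\|y_k\|\le C\bigl(d_k+\|y_k-Py_k\|\bigr).
\end{equation}
Put $\tilde c_k:=\ell_k+\mu_k^2>0$. Then $\tilde c_{k+1}\ge(1-\theta_k)^2\tilde c_k$, and \eqref{mu}, \eqref{taylor} and \eqref{y.bound} give
\[
\tilde c_k\le Cc_k,\qquad c_k\le C(\tilde c_k+d_k^2).
\]
By \eqref{step} and Lemma~\ref{agmon},
\[
d_{k+1}\le(\kappa+o(1))d_k+Cc_k\le(\kappa+o(1))d_k+C\tilde c_k .
\]
Dividing by $\tilde c_{k+1}$ shows that $d_k/\tilde c_k$ is bounded. So $d_k$ and $\tau_k$ are $O(c_k)$. Now \eqref{taylor} and \eqref{step} give $\theta_k\asymp c_k\asymp h_k$ and $h_k-h_{k+1}\asymp h_k^2$, whence $h_k\asymp1/k$.

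Let $\chi_k$ be $1$ at $N$-steps and $0$ at $B$-steps. Then $\theta_k\chi_k=\mu_{k+1}-\mu_k+\theta_k\mu_k$, and $\mu_k=O(\|y_k\|)=O(k^{-1/2})$. Hence
\[
\sum_{T\le k<2T}\theta_k\chi_k=O(T^{-1/2}),\qquad \sum_{T\le k<2T}\chi_k=O(T^{1/2}).
\]
Summing over dyadic blocks proves the remaining claims.
\end{proof}

\begin{lemma}\label{ratio}
The ratio $c_k/h_k$ tends to $1$ in case (a) and to $2$ in case (b).
\end{lemma}

\begin{proof}
Case (b) is immediate from \eqref{taylor}. In case (a) it suffices to show that $\|y_k\|^2=o(c_k)$. For $v\in L^\perp$ let
\[
\bar f(v):=\min_{y\in v+L}\bigl(f(y)-\ip{g^*}{y}\bigr).
\]
The function under the minimum is convex and equals $(\frac12+o(1))\|y\|^2$ near $0$. So the minimum is attained, the minimizer tends to $0$ with $v$, and $\bar f$ is convex with $\bar f(v)=(\frac12+o(1))\|v\|^2$. For small $v$ and $0\le\theta\le\frac12$ this gives
\begin{equation}\label{shrink}
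\bar f((1-\theta)v)\le(1-2\theta)\bar f(v)+2\theta\bar f(v/2)\le\bigl(1-\tfrac43\theta\bigr)\bar f(v).
\end{equation}
Put $\bar f_k:=\bar f(y_k-Py_k)$ and $W_k:=\bar f_k/\ell_k$. Since $\ip{a}{g_k}\le0$ and $g_k\to g^*\in\K$, the selected column satisfies $\ip{a}{g^*}=0$ for large $k$. Thus $\ell_{k+1}=(1-\theta_k)\ell_k$. A $B$-step multiplies $y_k-Py_k$ by $1-\theta_k$, so \eqref{shrink} gives
\begin{equation}\label{W.B}
W_{k+1}\le(1-\theta_k/3)W_k\qquad\text{at $B$-steps}.
\end{equation}
Since $\nabla^2f\succeq\frac12I$ near $0$, minimizing over $y_k+L$ lowers $f$ by at most $\|Pg_k\|^2$. By \eqref{proj} and Lemma~\ref{scales} this is $O(\theta_kh_k)$. Hence
\[
\ell_{k+1}+\bar f_{k+1}\le h_{k+1}\le h_k\le(1+C\theta_k)(\ell_k+\bar f_k),
\]
and so $1+W_{k+1}\le(1+C\theta_k)(1+W_k)$ at $N$-steps.

The $\theta_k$ are summable over the $N$-steps. Therefore $W_k$ is bounded, its total increase is finite, and it converges. The $\theta_k$ are not summable over the $B$-steps, so \eqref{W.B} forces the limit to be $0$. Finally, \eqref{y.bound} gives $\|y_k\|^2\le C(d_k^2+W_k\ell_k)=o(c_k)$.
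\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.fw}]
By \eqref{proj} and Lemma~\ref{scales}, the sequence $z_k:=Pg_k/c_k$ is bounded. Apply Lemma~\ref{key} to it, with $b_k=a$ at every $B$-step. The line search gives
\[
c_{k+1}=\ip{g_{k+1}}{y_k}=c_k+O(\theta_k\|y_k\|)=(1+o(1))c_k.
\]
At $B$-steps we therefore have $r_k=1+\tau_k/c_k$ and, by \eqref{step},
\begin{equation}\label{increment}
\epsilon_k=o(1),\qquad \frac1{h_{k+1}}-\frac1{h_k}=\Bigl(\frac{c_k}{h_k}\Bigr)^2\frac{\eta_kr_k}2+o(1).
\end{equation}
At $N$-steps all the terms in \eqref{increment} are bounded, and these steps have density zero. So $E_T=o(T)$. Writing $\omega\in\{1,2\}$ for the limit in Lemma~\ref{ratio}, we get from \eqref{energy}
\[
\frac1{h_T}=\omega^2\sum_{k<T}\eta_k+o(T).
\]
Both parts now follow from \eqref{two.sided}.
\end{proof}

\section{Sharpness of the constants}\label{sec.sharp}

The next result shows that none of the constants in Theorems~\ref{thm.vn} and~\ref{thm.fw} can be improved, even for quadratic functions on simplices.

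\begin{theorem}\label{thm.sharp}
Assume $\gamma\in[1/4,1/3)$. There is a matrix $A$ with unit columns such that $\conv(A)$ is a simplex, the origin lies in the relative interior of a facet, and the following hold for suitable starting points.
\begin{description}
\item[(a)] The von Neumann Algorithm satisfies $k\|y_k\|^2\to\gamma$.
\item[(b)] Let $e$ be the inner unit normal of that facet. The Frank-Wolfe Algorithm for $f(y)=\frac12\|y+e\|^2$ satisfies $k(f(y_k)-f(0))\to2\gamma$.
\end{description}
No ties occur in either run.
\end{theorem}

We first construct periodic orbits of the relaxation method, and then show that the two algorithms follow them.

A \emph{polygon} $Z$ is a cyclic sequence $z_0,\dots,z_{\nu-1}$ of $\nu\ge2$ points in a Euclidean space, with consecutive points distinct. Indices are taken modulo $\nu$. Put
\[
r_k:=\|z_{k+1}-z_k\|,\qquad V_k(u):=\frac{\ip{z_{k+1}-z_k}{z_{k+1}-u}}{r_k}.
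\]
Thus $z_{k+1}$ is the projection of $z_k$ onto the half-space $\{V_k\le0\}$, and $V_k(z_k)=r_k$. We call $V_k(u)$ the \emph{violation} of side $k$ at $u$. The polygon is \emph{greedy} if
\[
V_l(z_k)\le r_k\qquad\text{for all }k,l.
\]
It is \emph{strictly greedy} if these inequalities are strict for $l\ne k$ and its vertices are affinely independent. Let $m_1$ and $m_2$ be the averages of the $r_k$ and of the $r_k^2$, and define
\[
s(Z):=\frac{m_2}{2m_1},\qquad\gamma(Z):=\frac{m_2}{4m_1^2}.
\]
Scaling preserves greediness and $\gamma(Z)$. If $s(Z)=1$, then $m_2=2m_1=1/\gamma(Z)$.

\begin{lemma}\label{lift}
\begin{description}
\item[(a)] If $Z$ is greedy and $\epsilon>0$, then the polygon $Z^\epsilon$ with vertices $(z_k,\epsilon e_k)$, where $e_0,\dots,e_{\nu-1}$ are orthonormal, is strictly greedy. Its sides have lengths $(r_k^2+2\epsilon^2)^{1/2}$.
\item[(b)] If $Z$ is strictly greedy, its affine hull contains a point $u$, called its \emph{center}, with $V_l(u)=s(Z)$ for all $l$. Furthermore $s(Z)<\min_kr_k\le2s(Z)$.
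\end{description}
\end{lemma}

\begin{proof}
(a) Mark the quantities of $Z^\epsilon$ by primes. For $k\ne l$,
\[
r_l'V_l'(z_k')\le r_lr_k+\epsilon^2<r_lr_k+2\epsilon^2\le r_l'r_k',
\]
where the last step is the Cauchy--Schwarz inequality. Affine independence is clear.

(b) Since the polygon is closed, $\sum_lr_lV_l(u)=\frac12\sum_lr_l^2$ for every $u$. So the average of the $V_l(u)$ with weights $r_l$ always equals $s(Z)$. Any $\nu-1$ sides are linearly independent, so we can make $\nu-1$ violations equal to $s(Z)$, and the last one then follows. At $u=z_k$ all violations are at most $r_k$ and one of them is zero, so $s(Z)<r_k$. Finally, $\min_kr_k\le m_2/m_1=2s(Z)$.
\end{proof}

The main step of the construction adds arbitrarily many short sides near the center, without affecting the existing ones.

\begin{lemma}\label{extend}
Assume $Z$ is strictly greedy, $s(Z)<\sigma<\min_kr_k$, and $p\in(0,1)$. Then there are greedy polygons whose pairs of averages converge to
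\[
(1-p)(m_1,m_2)+p(\sigma,\sigma^2).
\]
\end{lemma}

\begin{proof}
Let $u$ be the center of $Z$ and $s:=s(Z)$. Number the vertices so that $r:=r_0$ is the smallest side length. Then $r/2\le s<\sigma<r$.

Fix $\delta>0$ and positive integers $I,J$. Form a sequence of pairs $(u_i,\lambda_i)$, $1\le i\le M$, as follows. Start at $(z_0,r)$. Move the first entry along the segment from $z_0$ to $u$, and then lower the second entry from $r$ to $\sigma$, in increments of size at most $\delta$. Repeat the pair $(u,\sigma)$ another $J$ times, and then retrace the path to $(z_0,r)$. Let $e_0,\dots,e_M$ be orthonormal vectors orthogonal to the space of $Z$, and put
\[
w_i:=u_i+\frac{re_0+\lambda_ie_i}{\sqrt2}.
\]
The new polygon goes $I$ times around $Z$, and then follows $z_0,w_1,\dots,w_M,z_0$.

Every side has length at least $\sigma$. The sides $z_0w_1$ and $w_Mz_0$ have length $r$, so every copy of $z_k$ is left by a side of length $r_k$. If $u_i\ne u$, the side leaving $w_i$ has length at least $r$. We check greediness for each type of side, omitting its own two endpoints, where the condition is automatic.
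\begin{itemize}
\item A side $l$ of $Z$ has violation at most $r_k$ at $z_k$. At $w_i$ its violation is $V_l(u_i)$. This is at most $r$ because $V_l$ is affine, and it equals $s<\sigma$ if $u_i=u$.
\item The side $z_0w_1$ has direction $(e_0+e_1)/\sqrt2$. Its violation is $r\le r_k$ at $z_k$, and $r/2<\sigma$ at $w_i$ for $i\ne1$.
\item The side $w_Mz_0$ has direction $-(e_0+e_M)/\sqrt2$. Its violation is $0$ at $z_k$, and $r/2<\sigma$ at $w_i$ for $i\ne M$.
\item The side $w_iw_{i+1}$ has length $\lambda_{i+1}+O(\delta)$. At any other vertex $w$ its violation is
\[
\frac{\ip{u_{i+1}-u_i}{u_{i+1}-w}+\lambda_{i+1}^2/2}{\|w_{i+1}-w_i\|}\le\frac r2+O(\delta),
\]
with a constant depending only on $Z$ and $\sigma$. For small $\delta$ this is less than $\sigma$.
\end{itemize}
So the new polygon is greedy. It consists of $I$ copies of the sides of $Z$, of $J$ sides of length $\sigma$, and of further sides whose number and lengths do not depend on $I$ or $J$. Let $I,J\to\infty$ with $J/(I\nu+J)\to p$.
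\end{proof}

\begin{proposition}\label{polygons}
For every $\gamma\in[1/4,1/3)$ there is a strictly greedy polygon $Z$ with $\gamma(Z)=\gamma$.
\end{proposition}

\begin{proof}
A polygon with two vertices gives $\gamma=1/4$. Let $\gamma^*$ be the supremum of $\gamma(Z)$ over all greedy polygons, and suppose $\gamma^*<1/3$. By Lemma~\ref{lift}(a) and scaling, there are strictly greedy polygons with $s(Z)=1$ whose averages converge to $(1/(2\gamma^*),1/\gamma^*)$. Apply Lemma~\ref{extend} to them and let $\sigma\downarrow1$. For every $p\in(0,1)$ we obtain
\[
\gamma^*\ge\frac{(1-p)/\gamma^*+p}{4\bigl((1-p)/(2\gamma^*)+p\bigr)^2}
=\gamma^*+\gamma^*(1-3\gamma^*)\,p+O(p^2).
\]
This fails for small $p$. Hence $\gamma^*\ge1/3$.

Given $\gamma\in(1/4,1/3)$, choose a greedy $Z$ with $\gamma(Z)>\gamma$. The continuous function $\epsilon\mapsto\gamma(Z^\epsilon)$ tends to $\gamma(Z)$ as $\epsilon\to0$ and to $1/4$ as $\epsilon\to\infty$. So it takes the value $\gamma$.
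\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sharp}]
Take $Z$ from Proposition~\ref{polygons}, translated and scaled to have center $0$ and $s(Z)=1$. Its affine hull is a linear space $L$ of dimension $\nu-1$, spanned by the unit vectors $a_k:=(z_{k+1}-z_k)/r_k$. We have $V_l(u)=1-\ip{a_l}{u}$. Hence $\ip{a_k}{z_{k+1}}=1$, and there is $\delta>0$ such that $a_k$ is the only minimizer of $\ip{a_l}{z}$ whenever $\|z-z_k\|\le\delta$.

Let $e$ be a unit vector orthogonal to $L$, and put $A:=\matr{a_0&\cdots&a_{\nu-1}&e}$. Since $\sum_kr_ka_k=0$, the set $\conv(A)$ is a simplex with $0$ in the relative interior of the facet $F=\conv\{a_0,\dots,a_{\nu-1}\}$.

We treat both parts together by taking $f(y)=\frac12\|y+\lambda e\|^2$ with $\lambda\in\{0,1\}$. Then $y^*=0$, and in the notation of Section~\ref{sec.fw},
\[
c_k=\lambda\ip{e}{y_k}+\|y_k\|^2\le2h_k\le2h_0.
\]
Put $\zeta_k:=Py_k/c_k$ and start from
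\[
y_0:=\beta e+(\lambda\beta+\beta^2)z_0 .
\]
For small $\beta>0$ this point lies in $\conv(A)\setminus F$. As $\beta\to0$ we have $h_0\to0$ and $\zeta_0\to z_0$. The constants in the next paragraph do not depend on small $\beta$.

Suppose $y_k\notin F$ and $\|\zeta_k-z_k\|\le\delta$. Since $\ip{e}{g_k}>0$, the algorithm selects $a_k$, without a tie. Its step size is
\[
\theta_k=\frac{c_k(1-\ip{a_k}{\zeta_k})}{\|a_k-y_k\|^2}=O(c_k),
\]
so $y_{k+1}\notin F$. The function $\ip{g_{k+1}}{\cdot}$ is constant on the line through $y_k$ and $a_k$. Therefore $\ip{a_k}{\zeta_{k+1}}=1$ and
\[
c_{k+1}=\ip{g_{k+1}}{y_k}=c_k+\theta_k\bigl(\ip{a_k}{y_k}-\|y_k\|^2\bigr)=c_k(1+O(c_k)).
\]
Let $\Pi_k$ be the orthogonal projection of $L$ onto $L\cap a_k^\perp$. It follows that $\zeta_{k+1}=\Pi_k\zeta_k+a_k+O(c_k)$. Since $z_{k+1}=\Pi_kz_k+a_k$, we get
\begin{equation}\label{stable}
\zeta_{k+1}-z_{k+1}=\Pi_k(\zeta_k-z_k)+O(h_k).
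\end{equation}

The product $\Pi_{\nu-1}\cdots\Pi_0$ has norm less than $1$, because a vector of $L$ whose norm it preserves is orthogonal to every $a_k$. For small $\beta$, induction on $k$ using \eqref{stable} thus gives
\[
\|\zeta_k-z_k\|\le\|\zeta_0-z_0\|+Ch_0\le\delta\qquad\text{for all }k.
\]
Since $h_k\to0$, \eqref{stable} also gives $\zeta_k-z_k\to0$. Now \eqref{increment} and Lemma~\ref{ratio} yield
\[
\frac1{kh_k}\to\frac{\omega^2m_2}2=\frac{\omega^2}{2\gamma},
\]
where $\omega=2$ for $\lambda=0$ and $\omega=1$ for $\lambda=1$. These two cases are (a) and (b).
\end{proof}

We end with the two smallest instances of the construction.

\begin{example}
The polygon with vertices $-1,1\in\R$ produces the matrix \eqref{fig.matrix}, up to the order of its rows and columns. Both sides have length $2$, so $\gamma=1/4$. The standard picture of the zig-zag thus shows the fastest case.
\end{example}

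\begin{example}
For a triangle, $V_{k-1}(z_k)=0$ and
\[
V_{k+1}(z_k)=\frac{r_{k+1}^2+r_{k+2}^2-r_k^2}{2r_{k+1}}.
\]
With side lengths $3,4,4$ these values are $23/8$, $9/8$ and $3/2$, so the triangle is strictly greedy. It yields four unit vectors in $\R^3$ and a run with $k\|y_k\|^2\to123/484\approx0.2541$.
\end{example}

\appendix
\section{The relative and restricted widths coincide}

For $x\ge0$ with $Ax\ne0$, let $S(x)$ be the support of $x$ and put $D(x):=\conv(A_{S(x)})-\conv(A)$. The relative width $w(A)$ and the restricted width $\phi(A)$ of~\cite{PenaRS16} are the infima over such $x$ of
\[
w(A,x):=\max_{v\in D(x)}\frac{\ip{Ax}{v}}{\|Ax\|}\qquad\text{and}\qquad
\phi(A,x):=\max\Bigl\{\lambda:\lambda\frac{Ax}{\|Ax\|}\in D(x)\Bigr\}.
\]
Clearly $w(A)\ge\phi(A)$. Equality is Conjecture 1 of~\cite{PenaRS16}.

\begin{proposition}
If $A\ne0$ and $0\in\conv(A)$, then $w(A)=\phi(A)$.
\end{proposition}

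\begin{proof}
Fix $x\ge0$ with $Ax\ne0$, put $d:=Ax/\|Ax\|$, and let $\lambda>\phi(A,x)$. We begin with the dual description of $\phi(A,x)$ from~\cite[Proposition 1]{PenaR19}. Separating $\lambda d$ from $D(x)\ni0$ gives a vector $p$ with $\ip{p}{d}=1$ and $t-s<\lambda$, where
\[
t:=\max_{i\in S(x)}\ip{a_i}{p},\qquad s:=\min_i\ip{a_i}{p}.
\]
Put $b_i:=\min\{\ip{a_i}{p},t\}\in[s,t]$. The polyhedron $\{v:A\transp v\ge b\}$ contains $p$; let $\bar p$ be its point of least norm. By the optimality conditions, $\bar p=A\bar x$ for some $\bar x\ge0$ with $\ip{a_i}{\bar p}=b_i\le t$ for $i\in S(\bar x)$. Also $\ip{a_i}{\bar p}\ge s$ for every $i$.

For $i\in S(x)$ we have $\ip{a_i}{\bar p}\ge b_i=\ip{a_i}{p}$. Hence $\|\bar p\|\ge\ip{\bar p}{d}\ge\ip{p}{d}=1$, and so
\[
w(A)\le w(A,\bar x)\le\frac{t-s}{\|\bar p\|}<\lambda.
\]
Letting $\lambda\downarrow\phi(A,x)$ and taking the infimum over $x$ completes the proof.
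\end{proof}

\end{document}
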